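# In Defense of SimHash: Worst-Case Optimality Among One-Bit Hashes for Binary Data at Low Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that, on sparse binary data, MinHash can outperform SimHash even for cosine similarity. This raises the question of which hash is best among all possible ones. We answer it exactly for hashes that output **one bit**, in the **worst case** over set sizes, at sufficiently **low similarity**. The answer is SimHash.

We prove that there is an absolute constant $S_*>0$ with the following property. For every threshold $S_0\le S_*$ and every approximation factor $0\le c<1$, no one-bit family has a smaller gap $\rho$ than SimHash as the dimension grows. In the same range, no family with any number of output values has a smaller ratio of near to far separation probabilities. Both bounds hold even if the sets are arbitrarily sparse and the two sets being compared have sizes within an absolute constant factor. Any factor greater than $1$ suffices if $c$ is close enough to $1$.

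The conclusion fails for sets of equal size, and it fails for $S_0>1/\sqrt2$ when $c=0$. We do not compute $S_*$, and the value given by our proof is small. The main tool is a sharp inequality for the derivative of noise stability at small correlation, valid on every biased cube without any assumption on influences.

## 1 Introduction

Documents and other objects in search systems are often stored as sets of features. **Locality sensitive hashing (LSH)** [10] indexes such data through random functions under which similar sets tend to collide. The two classical constructions work in different ways. **MinHash** [4] samples one element of the set, while **SimHash** [5] takes the sign of a random sum over all elements.

Shrivastava and Li [20] compared the two under a common measure, the cosine similarity. They computed worst-case exponents $\rho$ for SimHash, MinHash, and the one-bit version of MinHash [15]. Sampling won at high similarity, even with one bit. At low similarity their bounds depend strongly on how unequal the set sizes can be, and one-bit MinHash is less competitive. One would expect a better sampling rule to repair this, since SimHash makes no use of the data being sparse or binary. For sets of equal size, a simple sampling rule does beat SimHash (Section 3). This leads to our question: *which one-bit hash is best for cosine similarity on binary data?*

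Earlier optimality results do not answer it. Christiani [7] proved that bit sampling is the best one-bit hash for correlated uniform points of the Boolean cube. Christiani and Pagh [8] and Ahle and Knudsen [1] improved on MinHash, and proved lower bounds, for schemes that have many buckets and are tuned to given set sizes. The lower bound of O'Donnell, Wu and Zhou [19] applies to all hashes but is far from the exponent of SimHash at low similarity. For dense data, Borell's theorem [3] identifies the best balanced bit when far pairs are orthogonal. Its discrete form, Majority Is Stablest [17], assumes influences that are small in terms of the density of the sets, and sampling hashes violate this assumption. Correlation distillation with erasures is a related problem on the uniform cube. There, majority is optimal in a range of parameters that depends on the dimension [11]; see also [12].

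**Our contribution**: We prove that SimHash is exactly optimal in the low similarity region (Theorem 2). Let $S_0\le S_*$ and $0\le c<1$. As the dimension grows, every $(S_0,cS_0,p_1,p_2)$-sensitive family on binary data satisfies

$$\frac{1-p_1}{1-p_2}\ \ge\ \frac{\arccos S_0}{\arccos (cS_0)}-o(1).$$

If the family outputs one bit, its gap $\rho$ is also at least that of SimHash, up to $o(1)$. The family may depend on both thresholds and on the size of its input. For $c$ near $1$, the same bounds hold in the restricted worst case of [20], where only sets of nearly equal size are compared (Theorem 3).

The bound on $\rho$ needs the one-bit assumption. Hashes with many values can have a smaller gap [2, 8, 20], so our result does not conflict with the experiments of [20].

We begin with the reason that sampling cannot help when sizes vary.

## 2 Sampling Versus Projection

For nonempty $A,B\subseteq\Omega=\{1,\dots,D\}$, write

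$$\mathcal S=\frac{|A\cap B|}{\sqrt{|A||B|}},\qquad \mathcal R=\frac{|A\cap B|}{|A\cup B|},\qquad z=\sqrt{\frac{|A|}{|B|}}+\sqrt{\frac{|B|}{|A|}}.$$

It is shown in [20] that $\mathcal R=\mathcal S/(z-\mathcal S)$ and $\mathcal S^2\le\mathcal R\le \mathcal S/(2-\mathcal S)$. We will use these bounds in the form

$$2-\mathcal S\ \le\ z-\mathcal S=\frac{|A\cup B|}{\sqrt{|A||B|}}\ \le\ \frac1{\mathcal S}.\tag{1}$$

Identify sets with points $x\in\{0,1\}^D$. A random set of *density* $q\in(0,1/2]$ contains each element independently with probability $q$. Put $\nu=\sqrt{q(1-q)}$ and $\phi_j=(x_j-q)/\nu$. A function $f:\{0,1\}^D\to\{-1,1\}$ has the orthonormal expansion $f=\sum_U\hat f(U)\prod_{j\in U}\phi_j$; see [18]. Define

$$N_f(s)=\sum_U s^{|U|}\hat f(U)^2,\qquad \Gamma(s)=\frac2\pi\arcsin s,\qquad \lambda(s)=\frac{\Gamma'(s)}{1-\Gamma(s)}.$$

Here $N_f$ is the noise stability of $f$, and $\Gamma(s)$ is the correlation of the SimHash bits of two vectors with cosine $s$.

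Let $v_j=\hat f(\{j\})$. The average effect of element $j$ on the hash is

$$J_j=\frac{|v_j|}{\nu}=\big|\,\mathbb E[f\mid x_j=1]-\mathbb E[f\mid x_j=0]\,\big|\le2.$$

For a constant $\tau>0$, define the **sampling weight** of $f$ by

$$\sigma(f)=\sum_j v_j^2\min\{1,J_j/\tau\}.$$

It is small for a SimHash bit on large sets, where each element has little effect. It is of constant order for a MinHash bit.

**Theorem 1.** *There are absolute constants $\tau,s_0\in(0,1/10)$ such that, for all $D$, all densities $q\le1/2$, all $f:\{0,1\}^D\to\{-1,1\}$, all $s\in[0,s_0]$ and all $\lambda\in[1/5,\lambda(s)]$,*

$$N_f'(s)+\lambda N_f(s)\ \le\ \Gamma'(s)+\lambda\Gamma(s)+0.45\,\sigma(f).\tag{2}$$

**Proof:** See Appendix A. $\square$

Thus a hash can gain over SimHash only in proportion to its sampling weight. The absence of an additive error in (2) is what will give exact optimality. We fix $\tau$ and $s_0$ from now on.

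The next lemma shows that sampling weight has a cost. A hash that keeps sampling weight at many set sizes must keep changing the elements on which it relies.

**Lemma 1.** *Let $r>1$ and $q\le 1/2$, and put $q_i=qr^{i-n}$ for $0\le i\le n$. Let $f_0,\dots,f_n$ be $\pm1$-valued functions, with $f_i$ expanded at density $q_i$. Let $v^{(i)}$ be the vector of degree-one coefficients of $f_i$, and put $\mathcal E=\sum_{i=1}^n\|v^{(i)}-v^{(i-1)}\|^2$.*

*(a) There is an absolute constant $r_0$ such that, for $r=r_0$, we have $0.45\sum_{i=0}^n\sigma(f_i)\le(1+\mathcal E)/2$.*

*(b) For every $r>1$ there is a constant $C_r$ such that $\sum_{i=0}^n\sigma(f_i)\le C_r(1+\mathcal E)$ whenever $1-q\ge r^{-1/2}$.*

**Proof:** Fix $i\ge1$ and a coordinate $j$. Write $v=v^{(i)}_j$, $v'=v_j^{(i-1)}$ and $J'=|v'|/\nu_{i-1}$.

(a) If $|v'|\le|v|/50$, then $v^2\le1.05(v-v')^2$. Otherwise, since $\nu_{i-1}/\nu_i\le2r^{-1/2}$ and $J'\le2$,

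$$\frac{|v|^3}{\tau\nu_i}\le \frac{2\cdot50^3}{\sqrt r}\,v'^2\,\frac{J'}\tau\le\frac{4\cdot50^3}{\tau\sqrt r}\,v'^2\min\{1,J'/\tau\}.$$

Choose $r_0$ so that the last fraction is $1/20$. Summing over $j$ gives

$$\sigma(f_i)\le1.05\,\|v^{(i)}-v^{(i-1)}\|^2+0.05\,\sigma(f_{i-1}).$$

As $\sigma(f_0)\le1$, we get $0.95\sum_i\sigma(f_i)\le1+1.05\,\mathcal E$. This proves (a), because $0.45\cdot1.05/0.95<1/2$.

(b) Put $\Lambda_i=\sum_j|v_j^{(i)}|^3/\nu_i$. Then $\sigma(f_i)\le\Lambda_i/\tau$ and $\Lambda_0\le2$. We have $\nu_{i-1}/\nu_i\le r^{-1/4}$ and $|v-v'|\le4\nu_i$. Also $|v|^3\le r^{1/8}|v'|^3+C'_r|v-v'|^3$ for a constant $C_r'$. Hence

$$\Lambda_i\le r^{-1/8}\Lambda_{i-1}+4C_r'\,\|v^{(i)}-v^{(i-1)}\|^2.$$

Summing over $i$ proves (b). $\square$

## 3 Locality Sensitive Hashing with One Bit

**Definition.** Let $0<S_0<1$, $0\le c<1$ and $p_1>p_2$. A distribution over functions $h$ is *$(S_0,cS_0,p_1,p_2)$-sensitive* on a class of pairs of sets if every pair in the class satisfies:

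- if $\mathcal S\ge S_0$, then $\Pr[h(A)=h(B)]\ge p_1$;
- if $\mathcal S\le cS_0$, then $\Pr[h(A)=h(B)]\le p_2$.

We use two measures of quality, and for both a smaller value is better:

$$\rho=\frac{\log p_1}{\log p_2},\qquad \kappa=\frac{1-p_1}{1-p_2}.$$

The **gap** $\rho$ is the exponent of the query time in the standard LSH index [10]. The **separation ratio** $\kappa$ compares the expected Hamming distances of near and far pairs when hash values are used as a code. Logarithms are natural.

Any family becomes a one-bit family if we assign independent random signs to its values. This replaces each collision probability $p$ by $(1+p)/2$, so it preserves $\kappa$.

### 3.1 SimHash

SimHash outputs the sign of $\sum_{j\in A}w_j$, where the $w_j$ are independent standard normal variables. Its collision probability is $(1+\Gamma(\mathcal S))/2$ [5]. Its parameters are therefore

$$P_1=1-\frac{\arccos S_0}{\pi},\qquad P_2=1-\frac{\arccos(cS_0)}{\pi},$$

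$$\rho_{\rm Sim}=\frac{\log P_1}{\log P_2},\qquad \kappa_{\rm Sim}=\frac{\arccos S_0}{\arccos(cS_0)}.$$

At low similarity, $1-\rho_{\rm Sim}=\big(\frac{2}{\pi\log2}+O(S_0)\big)(1-c)S_0$, where $\frac2{\pi\log 2}\approx0.918$.

### 3.2 Sampling Hashes

One-bit MinHash has collision probability $(1+\mathcal R)/2$. For sets of equal size there is a stronger rule. Give each element an independent exponential variable $E_j$ of mean $1$, and report whether $\min_{j\in A}E_j>(\log2)/|A|$. Two sets of equal size collide with probability $2^{\mathcal S-1}$. On such pairs,

$$1-\rho=\frac{(1-c)S_0}{1-cS_0}.\tag{3}$$

This is better than SimHash for every $c$ once $S_0$ is small. A proof that SimHash is optimal must therefore use sets of different sizes.

## 4 Theoretical Comparisons

Let $\mathcal P_D(\varepsilon,z^*)$ be the class of pairs of nonempty subsets of $\Omega$ that have sizes at most $\varepsilon D$ and satisfy $z\le z^*$. A lower bound for this class also applies to families that are sensitive on all pairs.

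### 4.1 Worst Case Gap Analysis

**Theorem 2.** *There are absolute constants $S_*>0$ and $z_0<\infty$ with the following property. Fix $0<S_0\le S_*$, $0\le c<1$ and $\varepsilon>0$. Every $(S_0,cS_0,p_1,p_2)$-sensitive family on $\mathcal P_D(\varepsilon,z_0)$ satisfies*

*(a) $\kappa\ge\kappa_{\rm Sim}-o(1)$;*

*(b) $\rho\ge\rho_{\rm Sim}-o(1)$, if the family outputs one bit.*

*Here $o(1)\to0$ as $D\to\infty$, uniformly over the families and over $p_1,p_2$. SimHash attains both bounds.*

We first record how an inequality such as (2) is integrated. Put $\kappa'=e^{-(1-c)S_0/5}$.

**Lemma 2.** *Let $S_0\le s_0$ and $\delta\ge0$. Suppose that a smooth function $Y$ satisfies $Y'+\lambda Y\le\Gamma'+\lambda\Gamma+\delta$ on $[cS_0,S_0]$, both for $\lambda=\lambda(s)$ and for $\lambda=1/5$. Then*

$$1-Y(S_0)\ge\kappa_{\rm Sim}\big(1-Y(cS_0)\big)-\delta,$$

$$Y(S_0)-\Gamma(S_0)\le\kappa'\big(Y(cS_0)-\Gamma(cS_0)\big)+\delta.$$

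**Proof:** The first choice of $\lambda$ gives $\big(\frac{1-Y}{1-\Gamma}\big)'\ge-\frac{\delta}{1-\Gamma}$. The second gives $\big(e^{s/5}(Y-\Gamma)\big)'\le\delta e^{s/5}$. Integrate both from $cS_0$ to $S_0$. $\square$

**Proof of Theorem 2:** Set $S_*=\frac12\min\{s_0,r_0^{-1/2}\}$ and $z_0=\sqrt{r_0}+2$. It suffices to consider a sequence of families with $D\to\infty$ along which $p_1$, $p_2$, $\rho$ and $\kappa$ converge. Denote their limits by $\bar p_1,\bar p_2,\bar\rho,\bar\kappa$.

*Step 1: A chain of densities.* Suppose first that the families take values $\pm1$. Extend each $h$ arbitrarily to all subsets of $\Omega$. Fix $n$ and a small $q<\varepsilon$, and let $q_i=qr_0^{i-n}$. Let $f_i$ be $h$ expanded at density $q_i$, and define

$$K(s)=\frac1n\sum_{i=1}^n\sum_U s^{|U|}\hat f_{i-1}(U)\hat f_i(U),\qquad N(s)=\frac1n\sum_{i=1}^n\frac{N_{f_{i-1}}(s)+N_{f_i}(s)}2.$$

Their difference is

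$$N(s)-K(s)=\frac1{2n}\sum_{i=1}^n\sum_U s^{|U|}\big(\hat f_i(U)-\hat f_{i-1}(U)\big)^2.\tag{4}$$

This polynomial has nonnegative coefficients, and its linear coefficient is $\mathcal E/(2n)$. For $s$ and $\lambda$ as in Theorem 1, that theorem and Lemma 1(a) give

$$K'+\lambda K\le\Gamma'+\lambda\Gamma+\frac{0.45}n\sum_{i=0}^n\sigma(f_i)-\frac{\mathcal E}{2n}\le\Gamma'+\lambda\Gamma+\frac1{2n}.\tag{5}$$

*Step 2: Near and far pairs.* Let $0\le t\le r_0^{-1/2}$. Choose $x$ and $y$ with densities $q_{i-1}$ and $q_i$, independently across coordinates, so that

$$\Pr[x_j=y_j=1]=t\sqrt{q_{i-1}q_i}.$$

The correlation of $x_j$ and $y_j$ is $s=t+O(q)$, and

$$\mathbb E[h(x)h(y)]=\sum_Us^{|U|}\hat f_{i-1}(U)\hat f_i(U).$$

By Cauchy–Schwarz, the right side is $1$-Lipschitz in $s$ for $|s|\le1/2$.

As $D\to\infty$, the pair $(x,y)$ lies in $\mathcal P_D(\varepsilon,z_0)$ with probability tending to $1$, and its cosine tends to $t$ in probability. When $t=0$, the sets are disjoint. So $t=S_0+q$ gives near pairs, and $t=\max\{cS_0-q,0\}$ gives far pairs. Consequently,

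$$\mathbb E_hK(S_0)\ge2p_1-1-O(q)-o(1),\qquad \mathbb E_hK(cS_0)\le2p_2-1+O(q)+o(1).$$

Apply Lemma 2 to $Y=\mathbb E_hK$, using (5). Let $D\to\infty$, then $q\to0$, then $n\to\infty$. We obtain

$$1-\bar p_1\ge\kappa_{\rm Sim}(1-\bar p_2),\tag{6}$$

$$\bar p_1-P_1\le\kappa'(\bar p_2-P_2).\tag{7}$$

By assigning random signs to the hash values, we see that (6) holds for families with any range.

*Step 3: The case $\bar p_2<1$.* Part (a) is (6). For part (b), note that $\bar p_2\ge1/2$, since a one-bit function agrees on at least a $1/2-o(1)$ fraction of the pairs of distinct singletons. We must show that $\bar p_1\le\bar p_2^{\,\rho_{\rm Sim}}$.

Suppose that $\bar p_2\ge P_2$. By (6), the point $(\bar p_2,\bar p_1)$ lies on or below the segment from $(P_2,P_1)$ to $(1,1)$. This segment is a chord of the concave curve $p\mapsto p^{\rho_{\rm Sim}}$, so the claim follows.

Suppose instead that $1/2\le\bar p_2<P_2$. Since $P_2\ge1/2$ and $P_1\le0.6$,

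$$1-\rho_{\rm Sim}=\frac{\log(P_1/P_2)}{\log(1/P_2)}\ge\frac{P_1-P_2}{P_1\log2}\ge0.75\,(1-c)S_0.$$

On $[1/2,1]$, the derivative of $p^{\rho_{\rm Sim}}$ is therefore at most

$$\rho_{\rm Sim}2^{1-\rho_{\rm Sim}}\le e^{-(1-\log2)(1-\rho_{\rm Sim})}\le\kappa'.$$

By (7), $\bar p_2^{\,\rho_{\rm Sim}}\ge P_1-\kappa'(P_2-\bar p_2)\ge\bar p_1$.

*Step 4: The case $\bar p_2=1$.* Here $\bar\rho=\bar\kappa$. Fix $\delta\in(0,1)$. Concatenate independent hashes, choosing their number so that the far collision bound tends to $1-\delta$. The near bound then tends to $(1-\delta)^{\bar\rho}$. Inequality (6) for the concatenated families gives $1-(1-\delta)^{\bar\rho}\ge\kappa_{\rm Sim}\delta$. Letting $\delta\to0$ yields $\bar\rho\ge\kappa_{\rm Sim}$. Finally, $\kappa_{\rm Sim}\ge\rho_{\rm Sim}$ because $-\log(1-t)/t$ is increasing. $\square$

**Asymmetric hashes.** Lemma 1 allows the functions $f_i$ to differ. We may therefore alternate between a query hash and a data hash along the chain. So part (a) also holds for asymmetric families, and part (b) holds for those with $p_2\ge1/2$.

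**Dense data.** A family for all real vectors is in particular a family for binary vectors. Thus SimHash is also the optimal one-bit hash on the high-dimensional sphere when $S_0\le S_*$. For $c>0$, we know of no earlier proof even of this special case.

### 4.2 Restricted Worst Case Gap Analysis

The constant $z_0$ is large, whereas the datasets in [20] often have $z\le2.1$. When $c$ is near $1$, an arbitrarily small variation in size is enough.

**Theorem 3.** *For every $z^*>2$ there is $c^*<1$ such that conclusions (a) and (b) of Theorem 2 hold on $\mathcal P_D(\varepsilon,z^*)$ for all $0<S_0\le S_*$, $c^*\le c<1$ and $\varepsilon>0$. Here the same hash is applied to both sets.*

**Proof:** Choose $r\in(1,r_0]$ with $\sqrt r+1/\sqrt r<z^*$. Repeat Step 1 with $r$ in place of $r_0$, and define

$$Y(s)=N(s)-\frac{s-cS_0}{1-c}\cdot\frac{\mathcal E}{2n},\qquad cS_0\le s\le S_0.$$

Then $Y(cS_0)=N(cS_0)$, and $Y(S_0)\ge K(S_0)$ by (4). Choose $c^*$ so that $1/(2(1-c^*))\ge C_r$. Theorem 1 and Lemma 1(b) give

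$$Y'+\lambda Y\le\Gamma'+\lambda\Gamma+\frac{C_r(1+\mathcal E)}n-\frac{\mathcal E}{2n(1-c)}\le\Gamma'+\lambda\Gamma+\frac{C_r}n.$$

In Step 2, take near pairs from consecutive densities as before, but take far pairs with both sets of the same density. This gives

$$\mathbb E_hY(S_0)\ge2p_1-1-O(q)-o(1),\qquad \mathbb E_hY(cS_0)\le2p_2-1+O(q)+o(1).$$

Lemma 2 again yields (6) and (7). Steps 3 and 4 are unchanged. $\square$

By (3), the assumption $z^*>2$ cannot be weakened to $z^*=2$.

### 4.3 High Similarity Region

At high similarity the picture is different. A hash based on MinHash has a nearly optimal separation ratio whenever the quantity $\kappa_{\rm Min}$ below is small. The construction quantizes the logarithm of the minimum, as in SetSketch [9]. The lower bound is a triangle inequality argument of the kind used in [5, 14].

**Theorem 4.** *Suppose that $\kappa_{\rm Min}=\log(1/S_0)/\log(2-cS_0)$ is less than $1$. Consider families that are sensitive on all pairs of nonempty sets.*

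*(a) For every $\delta>0$ and every $D$, some one-bit family has $\rho\le\kappa\le\kappa_{\rm Min}+\delta$.*

*(b) For large $D$, every family has $\kappa\ge\kappa_{\rm Min}/(1+2\kappa_{\rm Min})$.*

**Proof:** (a) Let $m(A)=\log\min_{j\in A}E_j$, with $E_j$ as in Section 3.2. Put $X=m(A)-m(B)$. Then $|X|=m(A)+m(B)-2m(A\cup B)$. The law of $m(A)+\log|A|$ does not depend on $A$, so

$$\mathbb E|X|=2\log(z-\mathcal S).$$

Cut the real line into intervals of length $w$ with a uniformly random shift, and give each interval an independent random sign. Let $h(A)$ be the sign at $m(A)$. Then

$$2w\Pr[h(A)\ne h(B)]=\mathbb E\min\{|X|,w\}.$$

By (1), this is at most $2\log(1/S_0)$ for near pairs.

The variance of $X$ is bounded by an absolute constant. If $|\mathbb EX|\le w/2$, truncation at $w$ therefore loses $O(1/w)$. Otherwise the truncated mean is at least $w/2-O(1)$. By (1), every far pair has truncated mean at least $2\log(2-cS_0)-O(1/w)$ for large $w$. Taking $w$ large proves (a).

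(b) Put $k=\lfloor1/(2\kappa_{\rm Min})\rfloor+1$, so that $S_0^{-2k}>2-cS_0$. Take $A$ and $B$ of large size $n$ with $|A\cap B|=\lfloor cS_0n\rfloor$. Each can be enlarged to $A\cup B$ in $k$ steps, each of which multiplies the size by at most $S_0^{-2}$. Consecutive sets form near pairs. A union bound gives $1-p_2\le2k(1-p_1)$, and $2k\le 2+1/\kappa_{\rm Min}$. $\square$

Take $c=0$ and $S_0=\cos\theta$. Then $\kappa_{\rm Min}=-\log_2\cos\theta$ and $\kappa_{\rm Sim}=2\theta/\pi$. The first function is strictly convex, and the two agree at $\theta=0$ and $\theta=\pi/4$. Hence $\kappa_{\rm Min}<\kappa_{\rm Sim}$ for $S_0>1/\sqrt2$. In that range one-bit MinHash also has a smaller gap than SimHash, since $S_0^2>\Gamma(S_0)$. Neither part of Theorem 2 can therefore hold with $S_*>1/\sqrt2$.

## 5 Conclusion

Sampling has a real advantage over projection for sparse sets of equal size. We have shown that, for one-bit hashes at sufficiently low similarity, this advantage disappears completely in the worst case over set sizes. Adapting the sample to the size of the set costs at least as much as sampling gains, and SimHash is exactly optimal.

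We have not located the transition. Our proof gives a small positive $S_*$, and Section 4.3 shows that the best value is at most $1/\sqrt2$. We do not know whether SimHash remains optimal up to $1/\sqrt2$ when $c=0$. The corresponding question for $b$-bit hashes is also not settled here.

## A Proof of Theorem 1

Throughout, $C$ and $O(\cdot)$ denote absolute constants, independent of $\tau$ and $s_0$. In this appendix, $o(1)$ denotes a quantity that tends to $0$ as $\tau,s_0\to0$, uniformly in everything else. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\mu=\mathbb E|Z|=\sqrt{2/\pi}$ and $\operatorname{sgn}(0)=1$. We write $\Pi_k$ for the projection onto degree $k$, and $\|\cdot\|$ for the $L^2$ norm.

We use three standard forms of the central limit theorem [6, 18]. Let $Y$ be a sum of independent centered variables with total variance $\varsigma^2$ and with third absolute moments summing to $\gamma$. Then:

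- For every interval $I$, $|\Pr[Y\in I]-\Pr[\varsigma Z\in I]|\le C\gamma/\varsigma^3$.
- For Lipschitz $\psi$, $|\mathbb E\psi(Y)-\mathbb E\psi(\varsigma Z)|\le C\operatorname{Lip}(\psi)\,\gamma/\varsigma^2$.
- For smooth $\psi$, $|\mathbb E\psi(Y)-\mathbb E\psi(\varsigma Z)|\le C\|\psi'''\|_\infty\,\gamma$.

Put $\alpha_0=\lambda$ and $\alpha_k=ks^{k-1}+\lambda s^k$ for $k\ge1$. Define

$$Q(f,g)=\sum_U\alpha_{|U|}\hat f(U)\hat g(U),\qquad Q(f)=Q(f,f),\qquad Q_*=\Gamma'(s)+\lambda\Gamma(s).$$

Suppose for a contradiction that

$$Q(f)>Q_*+0.45\,\sigma(f).\tag{8}$$

We first show that $f$ is close to a balanced halfspace. This part builds on the $2/\pi$ theorem [13] and its stability version [16]. We then expand $Q$ around that halfspace.

### A.1 The Light Coordinates Carry Constant Weight

Call $j$ *heavy* if $J_j>\tau$, and *light* otherwise. Write

$$m=\mathbb Ef,\qquad V=1-m^2,\qquad a^2=\sum_{j\text{ light}}v_j^2,\qquad b^2=\sum_{j\text{ heavy}}v_j^2.$$

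We have $\alpha_1\le1+3s$ and $\alpha_k\le3s$ for $k\ge2$. Hence $Q(f)\le\lambda m^2+a^2+b^2+3sV$. Since $\lambda\le\lambda(s)$, we have $Q_*\ge\max\{\lambda,2/\pi\}\ge\lambda m^2+(2/\pi)V$. Also $\sigma(f)\ge b^2$. Thus (8) implies

$$a^2>(2/\pi-3s)V-0.55\,b^2\ge0.08\,V,\tag{9}$$

where the last step uses $b^2\le V$ and holds for small $s_0$.

For light $j$, put $X_j=v_j\phi_j/a$. Let $L=\sum_jX_j$, so that $\mathbb EL^2=1$ and $\mathbb E[fL]=a$. Since $|aX_j|\le J_j\le\tau$,

$$\mathbb E(aL)^4\le3a^4+\tau^2a^2\le V(3V+\tau^2).$$

Also $\mathbb E|f-m|^{4/3}\le2^{1/3}\mathbb E|f-m|=2^{1/3}V$. Hölder's inequality applied to $a^2=\mathbb E[(f-m)aL]$ gives $a^8\le2V^4(3V+\tau^2)$. By (9), $3V+\tau^2\ge0.08^4/2$.

For small $\tau$, both $V$ and $a$ are therefore bounded below by positive absolute constants. It follows that $|X_j|\le1$ and $\mathbb EL^4\le4$, and that

$$\gamma:=\sum_j\mathbb E|X_j|^3\le a^{-3}\sum_{j\text{ light}}v_j^2J_j\le C\tau\big(\sigma(f)-b^2\big).\tag{10}$$

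In particular, $\gamma=o(1)$.

### A.2 The Function Is Close to a Halfspace

Let $\mathcal F$ be generated by the heavy coordinates. Put $M=\mathbb E[f\mid\mathcal F]$ and $W=\mathbb EM^2$. By Parseval's identity, $m^2+b^2\le W\le1-a^2$.

Define an even function $I$ on $[-1,1]$ by $I(2\Phi(t)-1)=2\varphi(t)$ and $I(\pm1)=0$. The sum $L$ is independent of $\mathcal F$. So for every real $t$,

$$\mathbb E[fL\mid\mathcal F]\le\mathbb E|L-t|+tM\le\mathbb E|Z-t|+tM+C\gamma.$$

The infimum over $t$ of the right side is $I(M)+C\gamma$.

At $y=2\Phi(t)-1$ we have $I'(y)=-t$ and $I''(y)=-1/I(y)$. Since $t/y$ increases for $y>0$, the function $y\mapsto I(\sqrt y)$ is concave. Jensen's inequality gives $a\le I(\sqrt W)+C\gamma$. On the other hand, (9) gives $a^2\ge(2/\pi)(1-W)-3s$. Hence

$$\Psi(\sqrt W)\le o(1),\qquad\text{where }\ \Psi(y)=\frac2\pi(1-y^2)-I(y)^2.$$

We have $\Psi(0)=\Psi'(0)=\Psi(1)=0$. On $(0,1)$, the derivative $\Psi''=2-4/\pi-2t^2$ changes sign once, from positive to negative. Thus $\Psi>0$ on $(0,1)$. Since $W\le1-a^2$ is bounded away from $1$, we conclude that $W=o(1)$ and $a=\mu+o(1)$.

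Put $e_0=\operatorname{sgn}(L)-f$. It is nonnegative where $L\ge0$ and nonpositive where $L<0$. Therefore

$$\mathbb E\big[|e_0||L|\big]=\mathbb E|L|-a=\mu-a+O(\gamma)=o(1).\tag{11}$$

Since $\Pr[|L|\le t]\le C(t+\gamma)$ for all $t>0$, it also follows that $\mathbb E|e_0|=o(1)$. We measure the distance to the halfspace by

$$\Delta_1=\mathbb E\big[|e_0||L|\mathbf 1_{|L|\le25}\big],\qquad \Delta_2=\mathbb E\big[|e_0|\mathbf 1_{|L|>25}\big],\qquad \Delta=\Delta_1+\Delta_2.$$

### A.3 Two Bounds in Terms of This Distance

The first bound is

$$W\le2.2\,\mu\Delta_1+0.1\,\Delta_2+C\gamma.\tag{12}$$

To prove it, put $M_1=\mathbb E[e_0\mathbf 1_{|L|\le25}\mid\mathcal F]$ and $M_2=\mathbb E[e_0\mathbf 1_{|L|>25}\mid\mathcal F]$. Since $\mathbb E\operatorname{sgn}(L)=O(\gamma)$, we have $M=-M_1-M_2+O(\gamma)$. Hence

$$W\le1.1\,\mathbb EM_1^2+22\,\mathbb EM_2^2+C\gamma.$$

Chebyshev's inequality gives $|M_2|\le2/625$, so $22\,\mathbb EM_2^2\le0.1\,\Delta_2$.

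For real $t$, the product $e_0(t-L)$ is positive only when $L$ lies between $0$ and $t$, and there it is at most $2|t-L|$. Normal approximation on intervals gives

$$tM_1-\mathbb E\big[|e_0||L|\mathbf 1_{|L|\le25}\mid\mathcal F\big]\le\frac{\mu t^2}2+C\gamma|t|.$$

Taking $t=M_1/\mu$ and averaging yields $\mathbb EM_1^2\le2\mu\Delta_1+C\gamma$. This proves (12).

For the second bound, let $T=\sum_k2^{-k}\Pi_k$. Thus $Tg(x)=\mathbb E[g(x')\mid x]$, where $x'$ resamples each coordinate independently with probability $1/2$. Given $x$, the variable $L(x')$ is a sum of independent terms with

$$\text{mean }\ \frac{L(x)}2,\qquad\text{variance }\ \varsigma(x)^2=\frac12+\frac14\sum_jX_j(x)^2.\tag{13}$$

Its third absolute central moments sum to at most $C\gamma(x)$, where $\gamma(x)=\gamma+\sum_j|X_j(x)|^3$ has mean $2\gamma$.

Put $F=T\big[|e_0|\min\{|L|,1\}\big]$. Then $0\le F\le2$ and $\mathbb EF\le\Delta$. For $0<t\le1$, normal approximation under (13) gives

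$$T|e_0|(x)\le C\big(t+\gamma(x)\big)+F(x)/t.$$

Take $t=\sqrt{F(x)/2}$, or let $t\to0$ if $F(x)=0$. Since also $T|e_0|\le2$, we get $(T|e_0|(x))^2\le C(F(x)+\gamma(x))$. Therefore

$$\|Te_0\|^2\le C(\Delta+\gamma).\tag{14}$$

### A.4 Expansion Around the Halfspace

Write $\operatorname{sgn}=\sum_kd_kH_k$ in orthonormal Hermite polynomials. Then $d_0=0$, $d_1=\mu$, and $\sum_kd_k^2s^k=\Gamma(s)$, so $\sum_k\alpha_kd_k^2=Q_*$. Define $u=\sum_k2^k\alpha_kd_kH_k$. For $|y|<1$ we have

$$\sum_ky^kd_kH_k(t)=2\Phi\big(yt/\sqrt{1-y^2}\big)-1.$$

Using this identity and its derivative at $y=2s$, we find

$$u(t)=Bte^{-\beta^2t^2/2}+\lambda\big(2\Phi(\beta t)-1\big),\qquad \beta=\frac{2s}{\sqrt{1-4s^2}},\quad B=\frac{2\mu}{(1-4s^2)^{3/2}}.\tag{15}$$

The Lipschitz constant of $u$ is at most $C$.

**Lemma 3.** *If $\gamma,s\le1/8$ and $\lambda\le 1$, there is a function $\chi:\mathbb R\to[-1,1]$ such that $g=\chi(L)$ satisfies:*

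*(i) $\mathbb E\big[|g-\operatorname{sgn}L|(1+|L|)\big]\le C\gamma$;*

*(ii) $\|\Pi_kg\|^2=d_k^2+O(2^k\gamma)$ for all $k\ge0$;*

*(iii) $\|G-u(L)\|^2\le C\gamma$, where $G=\sum_k2^k\alpha_k\Pi_kg$.*

**Proof:** See Appendix B. $\square$

Put $e=g-f$. Then $|e|\le2$ and $e-e_0=g-\operatorname{sgn}L$. By (14) and (i), $\|Te\|^2\le C(\Delta+\gamma)$. We estimate the three terms of

$$Q(f)=Q(g)-2Q(g,e)+Q(e).$$

**The constant term.** By (ii),

$$Q(g)=Q_*+O(\gamma).\tag{16}$$

**The linear term.** We have $Q(g,e)=\mathbb E[G\cdot Te]$. By (iii), Cauchy–Schwarz and the self-adjointness of $T$,

$$Q(g,e)=\mathbb E\big[e\cdot T[u(L)]\big]+O\big(\sqrt{\gamma\Delta}+\gamma\big).$$

Normal approximation under (13) gives $T[u(L)](x)=\omega_x(L(x))+O(\gamma(x))$, where $\omega_x(t)=\mathbb Eu(t/2+\varsigma(x)Z)$. Writing $\varsigma=\varsigma(x)$ and integrating (15), we obtain

$$\omega_x(t)=\frac{B\,t\,e^{-\theta^2t^2/2}}{2(1+\beta^2\varsigma^2)^{3/2}}+\lambda\big(2\Phi(\theta t)-1\big),\qquad\theta=\frac{\beta}{2\sqrt{1+\beta^2\varsigma^2}}.$$

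This function has the sign of $t$ and satisfies $|\omega_x(t)|\le C|t|$.

Suppose that $\varsigma\le1$. For $|t|\le25$, we then have $|\omega_x(t)|\ge(\mu-o(1))|t|$. For $|t|>25$, we have $|\omega_x(t)|\ge0.1$. Indeed, the first term suffices when $\theta|t|\le1$, and otherwise the second term has absolute value at least $(2\Phi(1)-1)/5>0.1$.

By Chebyshev's inequality,

$$\Pr[\varsigma>1]=\Pr\Big[\sum_jX_j^2>2\Big]\le\sum_j\mathbb EX_j^4\le\gamma.$$

The product $e_0\,\omega_x(L)$ is always nonnegative. By (i), replacing $e$ with $e_0$ in $\mathbb E[e\,\omega_x(L)]$ costs $O(\gamma)$. Therefore

$$Q(g,e)\ge(\mu-o(1))\Delta_1+0.1\,\Delta_2-C\sqrt{\gamma\Delta}-C\gamma.\tag{17}$$

**The quadratic term.** We bound the Fourier weight of $e$ by degree.

In degree zero, $\mathbb Eg=O(\gamma)$, so $(\mathbb Ee)^2\le m^2+C\gamma$.

In degree one, the heavy coordinates contribute $b^2$, since $g$ does not depend on them. The light coordinates contribute $\|\Pi_1g-aL\|^2$. By (i) and (ii),

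$$\|\Pi_1g-\mu L\|^2=\|\Pi_1g\|^2-2\mu\,\mathbb E[gL]+\mu^2=O(\gamma).$$

By (11) and Cauchy–Schwarz,

$$(\mu-a)^2\le C\Delta_1^2+C\Delta_2\,\mathbb E\big[|e_0|L^2\big]+C\gamma\le o(1)\Delta+C\gamma.$$

The last step uses $\Delta_1=o(1)$, $\mathbb E|e_0|=o(1)$ and $\mathbb EL^4\le4$. So the light contribution is at most $o(1)\Delta+C\gamma$.

In degrees $k\ge2$, we have $\alpha_k\le Cs\,4^{-k}$. These degrees contribute at most $Cs\|Te\|^2\le o(1)\Delta+C\gamma$ to $Q(e)$.

For small $s_0$, we have $\alpha_0\le0.65$ and $\alpha_1\le1.1$. Since $m^2+b^2\le W$,

$$Q(e)\le0.65\,W+0.45\,b^2+o(1)\Delta+C\gamma.\tag{18}$$

### A.5 Completing the Proof

Combine (16), (17) and (18), and substitute (12). This gives

$$Q(f)-Q_*\le0.45\,b^2-0.57\,\mu\Delta_1-0.135\,\Delta_2+o(1)\Delta+C\sqrt{\gamma\Delta}+C\gamma.$$

For small $\tau$ and $s_0$, the right side is at most

$$0.45\,b^2-0.1\,\Delta+C\sqrt{\gamma\Delta}+C\gamma\ \le\ 0.45\,b^2+C'\gamma,$$

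where $C'$ is an absolute constant. By (10), $C'\gamma\le0.45(\sigma(f)-b^2)$ once $\tau$ is small enough. Thus $Q(f)\le Q_*+0.45\,\sigma(f)$, which contradicts (8). $\square$

## B Proof of Lemma 3

We adapt the classical characteristic function proof of the Berry–Esseen theorem so that it controls each degree separately.

### B.1 Comparing Single Frequencies

Put $\psi_\xi(t)=\sin(\xi t)/\xi$, with $\psi_0(t)=t$. For a function $\psi$ on $\mathbb R$, write $\tilde\psi(k)=\mathbb E[\psi(Z)H_k(Z)]$. We claim that there is an absolute constant $\epsilon_0>0$ such that, for $|\xi|,|\eta|\le\epsilon_0/\gamma$ and $k\ge1$,

$$\Big|\mathbb E\big[\Pi_k\psi_\xi(L)\cdot\Pi_k\psi_\eta(L)\big]-\tilde\psi_\xi(k)\tilde\psi_\eta(k)\Big|\le C2^k\gamma\,e^{-(\xi^2+\eta^2)/32}.\tag{19}$$

Put $w_j=\|X_j\|$, $\gamma_j=\mathbb E|X_j|^3$ and $\ell=\sqrt{\xi^2+\eta^2}$. Then $\sum_jw_j^2=1$ and $w_j^3\le\gamma_j\le1/8$. For complex $\zeta$ with $|\zeta|\le1/2$, independence gives

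$$\sum_k\zeta^k\,\mathbb E\big[\Pi_ke^{i\xi L}\cdot\Pi_ke^{i\eta L}\big]=\prod_jF_j,\qquad F_j=\mathbb Ee^{i\xi X_j}\,\mathbb Ee^{i\eta X_j}+\zeta K_j,$$

where $K_j=\mathbb Ee^{i(\xi+\eta)X_j}-\mathbb Ee^{i\xi X_j}\,\mathbb Ee^{i\eta X_j}$. The corresponding Hermite series equals $e^{-\Lambda}=\prod_jG_j$, where

$$\Lambda=\ell^2/2+\zeta\xi\eta,\qquad G_j=e^{-w_j^2\Lambda}.$$

Note that $\operatorname{Re}\Lambda\ge\ell^2/4$ and $|\Lambda|\le\ell^2$.

The variable $(e^{i\xi X_j}-1)/(i\xi)$ has modulus at most $|X_j|$ and equals $X_j+O(|\xi|X_j^2)$. Hence

$$K_j=-\xi\eta\big(w_j^2+O(\ell\gamma_j)\big).$$

Taylor expansion now gives $F_j=1-w_j^2\Lambda+O(\ell^3\gamma_j)$. For $\operatorname{Re}y\ge0$ we have $|e^{-y}-1+y|\le C|y|^{3/2}$. It follows that

$$|F_j-G_j|\le C\ell^3\gamma_j,\qquad \max\{|F_j|,|G_j|\}\le\exp\big(-w_j^2\ell^2/4+C\ell^3\gamma_j\big).$$

Consider a product that contains either $F_j$ or $G_j$ for each index $j$, with at most two indices omitted. Since $w_j^2\le1/4$, its modulus is at most $\exp(-\ell^2/8+C\ell^3\gamma)$. This is at most $e^{-\ell^2/16}$ if $\epsilon_0$ is small.

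The derivatives of the two series in $\zeta$ are

$$-\xi\eta\sum_j\big(w_j^2+O(\ell\gamma_j)\big)\prod_{l\ne j}F_l\qquad\text{and}\qquad-\xi\eta\sum_jw_j^2G_j\prod_{l\ne j}G_l.$$

Replace the factors $F_l$ by $G_l$ one at a time. Use also $|1-G_j|\le w_j^2\ell^2$ and $\sum_jw_j^4\le\gamma$. The two derivatives then differ by at most

$$C|\xi\eta|\,\gamma\,(\ell+\ell^2+\ell^3)e^{-\ell^2/16}\le C|\xi\eta|\,\gamma\,e^{-\ell^2/32}.$$

By Cauchy's estimate on $|\zeta|=1/2$, the coefficients of $\zeta^k$ differ by at most $C2^k|\xi\eta|\gamma e^{-\ell^2/32}$ for $k\ge1$. Writing each sine as a difference of exponentials proves (19) for $\xi\eta\ne0$. The remaining cases follow by continuity.

### B.2 Smoothing the Sign

Fix a symmetric random variable $\Theta$ with $\mathbb E|\Theta|<\infty$ whose characteristic function vanishes outside $[-1,1]$. A density proportional to $(\sin(t/4)/t)^4$ has these properties. Put $\delta=\gamma/\epsilon_0$. By Fourier inversion,

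$$\chi(t):=\mathbb E\operatorname{sgn}(t+\delta\Theta)=\frac1\pi\int_{|\xi|\le\epsilon_0/\gamma}\mathbb E[\cos(\delta\xi\Theta)]\,\psi_\xi(t)\,d\xi.\tag{20}$$

We have $|\chi(t)-\operatorname{sgn}t|\le\Pr[\delta|\Theta|\ge|t|]$. Together with $\Pr[|L|\le t]\le C(t+\gamma)$, this proves (i).

The same bound gives $\int|\chi-\operatorname{sgn}|\le C\gamma$. The functions $H_k\varphi$ are uniformly bounded, by Cramér's inequality for Hermite polynomials. Hence $\tilde\chi(k)=d_k+O(\gamma)$ uniformly in $k$. Integrating (19) against the weight in (20), in both variables, proves (ii) for $k\ge1$. The case $k=0$ follows from $\mathbb Eg=O(\gamma)$.

For (iii), write (15) as

$$u(t)=\mathbb E\big[(BZ^2+\lambda\mu\beta)\,\psi_{\beta Z}(t)\big].$$

Restricting this expectation to $|Z|\le\epsilon_0/\gamma$ changes $u(t)$ by at most $C\gamma|t|$. This change has $L^2$ norm $O(\gamma)$ both at $t=L$ and under the Gaussian measure. Since $\beta\le1$, we may integrate (19) against (20) and the restricted expectation. We obtain

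$$\mathbb E[\Pi_kg\cdot u(L)]=2^k\alpha_kd_k^2+O(2^k\gamma)$$

for $k\ge1$. This also holds for $k=0$, since $\mathbb Eg=O(\gamma)$.

By (15), the functions $u'$, $u''$ and $tu'''(t)$ are bounded by an absolute constant, and $|u(t)|\le C|t|$. Thus $(u^2)'''$ is bounded, and $\mathbb Eu(L)^2=\mathbb Eu(Z)^2+O(\gamma)$.

Finally, $\sum_k4^k\alpha_k$ and $\sum_k8^k\alpha_k^2$ are bounded for $s\le1/8$. Therefore each of the three quantities

$$\|G\|^2,\qquad\mathbb E[G\,u(L)],\qquad\|u(L)\|^2$$

equals $\sum_k(2^k\alpha_kd_k)^2+O(\gamma)$. Expanding $\|G-u(L)\|^2$ proves (iii). $\square$
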